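# Identification Over Measurement-Dominated Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the identification capacity region, under the semi-average error criterion, of every finite-dimensional two-receiver quantum broadcast channel whose marginals are dominated by a common noisy measurement. Domination means that one input measurement, with positive definite elements, gives unbiased estimates of all output observables without increasing their second moments. The region is the single-letter inner bound of Rosenberger, Deppe and Pereg. For one dominated receiver, the identification capacity equals the Holevo information, with a strong converse. The class reaches beyond entanglement-breaking channels. It contains the qubit depolarizing channel with visibility below $(\sqrt{13}-1)/6$. It also contains every broadcast channel whose marginals have positive definite Choi matrices, once its outputs are erased with sufficiently high probability. The noiseless erasure broadcast channel is not covered.

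## 1 Introduction

In identification (ID), a receiver tests whether one particular message was sent. Ahlswede and Dueck [1] showed that the number of messages can then be doubly exponential in the block length. For a classical channel, the second-order exponent is the transmission capacity. Löber [2] and Ahlswede and Winter [3] extended this equality to classical-quantum channels.

For channels with a quantum input, the ID capacity is unknown in general. A noiseless qubit has ID capacity two bits [4], and channels with sufficiently low noise attain the entanglement-assisted capacity $C_E$ [4, 5]. Converse bounds were obtained by soft covering [6] and by Euclidean geometry [7, 8]. Singh [9] recently proved that $C_E$ is always an upper bound, and that it can be strict. In all the solved cases just listed, the ID capacity equals $C_E$. For very noisy channels, such as the depolarizing channel, the known bounds do not meet.

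Bracher and Lapidoth [10] determined the ID capacity region of the classical broadcast channel, with each receiver's error averaged over the other receiver's message. Rosenberger, Deppe and Pereg [11] gave an inner bound for all quantum broadcast channels and proved it tight for classical inputs. They also showed that it is not tight for the erasure broadcast channel.

In this work, we prove that their bound is the capacity region whenever a common noisy measurement dominates both marginals. Codewords may be entangled across all channel uses, and the decoding tests may be incompatible. The class includes channels that preserve entanglement and whose ID capacity lies strictly below $C_E$.

The usual converse approximates a codeword by a few sampled input letters and counts the possible samples. This fails for quantum inputs, since one sampled pure state already has exponentially many parameters. We show that the outputs of a dominated channel are, up to a vanishing error, mixtures of operators from one fixed family, each described by $e^{\delta n}$ bits for arbitrarily small $\delta$. The family is found by running a regularized Langevin diffusion on the measurement statistics.

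Several ingredients come from other work. The estimates are classical shadows in the sense of [12]. Zhu and Wang [13] used non-positive observable maps to compare a channel with its environment. Lemma 3 is a two-receiver version of the blowing-up argument of Beigi and Tomamichel [14]. Lemma 5 uses the eigenvalue count of Arora, Barak and Steurer [15], and the appendix uses the regularization of Lasry and Lions [16].

Section 2 gives the definitions, Section 3 the results and Section 4 the examples. Section 5 proves the converse, and Section 6 concludes. The appendix proves one classical lemma.

## 2 Preliminaries and Related Work

### 2.1 Notation

All systems are finite-dimensional, and logarithms are natural. A broadcast channel $\mathcal N_{A\to B_1B_2}$ has marginals $\mathcal N_1,\mathcal N_2$. We write $\mathcal L^*$ for the adjoint of a channel, suppress identity maps, and abbreviate $\mathcal L^{\otimes n},\sigma^{\otimes n}$ to $\mathcal L^n,\sigma^n$. A *test* is an operator $0\le P\le 1$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\|g\|_\nu^2=\sum_y\nu(y)|g(y)|^2$. Operators indexed by a sequence are tensor products. A *dyadic level set* of a function $f$ is a set $\{\ell<f\le2\ell\}$, with $\ell$ a power of two.

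### 2.2 Identification Codes

An $(N_1,N_2,n,\lambda_1,\lambda_2)$ code consists of states $\rho_{i_1i_2}$ on $A^n$ and tests $D^{(k)}_i$ on $B_k^n$, for $i\le N_k$. Let $\rho^{(k)}_i$ be the average of the codewords with $i_k=i$. For $k=1,2$ and all $i\ne i'$, we require

$$\operatorname{Tr}\big[(1-D_i^{(k)})\mathcal N_k^n(\rho_i^{(k)})\big]\le\lambda_1,\qquad \operatorname{Tr}\big[D_i^{(k)}\mathcal N_k^n(\rho_{i'}^{(k)})\big]\le\lambda_2 .$$

This is the semi-average criterion. A nonnegative pair $(R_1,R_2)$ is achievable if such codes exist with $N_k\ge\exp e^{nR_k}$, for all $\lambda_1,\lambda_2>0$ and all large $n$. The closure of the achievable set is $\mathsf C_{\mathsf{ID}}(\mathcal N)$. The single-user capacity $C_{\mathsf{ID}}(\mathcal L)$ is defined likewise.

### 2.3 Domination by a Measurement

**Definition 1.** A finite POVM $(M_y)_{y\in\mathcal Y}$ on $A$ *dominates* $\mathcal L_{A\to B}$ if there are Hermitian operators $\tau_y$ of trace one such that

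$$\mathcal L(\rho)=\sum_y\operatorname{Tr}(M_y\rho)\,\tau_y, \tag{1}$$

and, for every ancilla $E$ and every operator $X$ on $BE$,

$$\sum_yM_y\otimes\hat X(y)^\dagger\hat X(y)\le\mathcal L^*(X^\dagger X),\qquad \hat X(y):=\operatorname{Tr}_B[(\tau_y\otimes1)X]. \tag{2}$$

The POVM is *noisy* if every $M_y$ is positive definite.

If the $\tau_y$ are states, then $\mathcal L$ is entanglement breaking, and (2) follows from the Schwarz inequality. We allow negative eigenvalues.

### 2.4 Previous Results

Let

$$\mathscr R(\mathcal N)=\bigcup_{\{P_X(x),\,|\phi_x\rangle\}}\big\{(R_1,R_2):\ 0\le R_k\le I(X;B_k),\ k=1,2\big\},$$

evaluated on $\sum_xP_X(x)|x\rangle\langle x|\otimes\mathcal N(\phi_x)$. This set is convex, and it is compact by Carathéodory's theorem. Its single-user counterpart is the Holevo information $\chi(\mathcal L)=\max I(X;B)$.

**Theorem 1** ([2], [11, Theorem 2]). *For all channels, $C_{\mathsf{ID}}(\mathcal L)\ge\chi(\mathcal L)$ and $\mathsf C_{\mathsf{ID}}(\mathcal N)\supseteq\mathscr R(\mathcal N)$.*

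## 3 Results

**Theorem 2.**

1. *If one noisy POVM dominates both marginals of $\mathcal N_{A\to B_1B_2}$, then*
$$\mathsf C_{\mathsf{ID}}(\mathcal N)=\mathscr R(\mathcal N).$$
2. *If a noisy POVM dominates $\mathcal L_{A\to B}$, then $C_{\mathsf{ID}}(\mathcal L)=\chi(\mathcal L)$. The converse holds for all $\lambda_1+\lambda_2<1$.*

**Remark 1.** Part 2 follows from a covering statement. For every $R>\chi(\mathcal L)$, the set of all outputs of $\mathcal L^n$ is covered by $\exp e^{nR}$ trace-norm balls of vanishing radius. In part 1, we prove the converse for $\sqrt{\lambda_1}+\sqrt{\lambda_2}<0.4$.

**Remark 2.** The theorem does not follow by applying the classical-quantum converse to $y\mapsto\tau_y$. This map need not be a channel. Even when it is one, its capacity can exceed $\chi(\mathcal L)$, because the sender cannot choose the outcome $y$.

## 4 Examples

### 4.1 Lossy Channels

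For $0<q<1$, let $\mathcal L_q(\rho)=q\mathcal L(\rho)\oplus(1-q)|e\rangle\langle e|$, and let $\mathcal L_1=\mathcal L$. If $\mathcal L$ is not entanglement breaking, then neither is $\mathcal L_q$.

Write $X=1\otimes W_0+\sum_aF_a\otimes W_a$, where $(F_a)$ is an orthonormal basis of traceless Hermitian operators. Put $S(X)=1\otimes\sum_aW_a^\dagger W_a$. Let $\mathrm{Var}_M(X)$ and $\mathrm{Var}_{\mathcal L}(X)$ be the left and right sides of (2), each minus $\mathcal L^*(X)^\dagger\mathcal L^*(X)$. Given (1), both have the form $\sum_{a,b}K_{ab}\otimes W_a^\dagger W_b$ with fixed operators $K_{ab}$. Hence both are at most a constant times $S(X)$.

The form $\mathrm{Var}_{\mathcal L}$ is nonnegative and concave in $\mathcal L$. It equals $S/\dim B$ for the completely depolarizing channel. Therefore $\mathrm{Var}_{\mathcal L}$ is at least a positive multiple of $S$ whenever $\mathcal L$ has a positive definite Choi matrix.

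**Lemma 1.** *Suppose that $\mathcal L$ has a positive definite Choi matrix, that (1) holds, and that $q\,\mathrm{Var}_M\le\alpha\,\mathrm{Var}_{\mathcal L}$ for some $\alpha<1$. Then the noisy POVM $(1-\vartheta)M_y+\vartheta/|\mathcal Y|$ dominates $\mathcal L_q$ for all small $\vartheta>0$.*

*Proof.* For $\mathcal L_q$, use $\tau'_y=q\tau_y\oplus(1-q)|e\rangle\langle e|$. If $X_B$ is the compression of $X$ to $BE$, the measurement variance is

$$q^2\mathrm{Var}_M(X_B)\le\alpha q\,\mathrm{Var}_{\mathcal L}(X_B)\le\alpha\,\mathrm{Var}_{\mathcal L_q}(X).$$

The Choi matrix of $\mathcal L_q$ is positive definite, so (2) holds with slack at least a positive multiple of $S(X)$. Now perturb the POVM, and replace $\tau'_y$ by $(\tau'_y-\vartheta\bar\tau')/(1-\vartheta)$, where $\bar\tau'$ is the uniform average. This preserves (1), and changes (2) by at most $O(\vartheta)S(X)$. ∎

Fix a POVM whose elements form a basis of the operators on $A$. It satisfies (1) for every channel, so Lemma 1 applies for small $q$.

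**Corollary 1.** *Let both marginals of a broadcast channel have positive definite Choi matrices. Follow them by erasures with delivery probabilities $q_1,q_2>0$. If these are sufficiently small, the resulting channel has ID capacity region $\mathscr R$.*

### 4.2 Depolarizing Channel

Let $\mathcal D(\rho)=v\rho+(1-v)1/d$, with visibility $0\le v<1$. Its Holevo information is $\chi_d(v)=\ln d-H(\mathcal D(|0\rangle\langle0|))$.

Take the uniform POVM $d\,|u\rangle\langle u|\,du$ and $\tau_u=1/d+v(d+1)(|u\rangle\langle u|-1/d)$. These satisfy (1). Only moments of $|u\rangle\langle u|$ of order at most three occur, so the integral may be replaced by a finite weighted sum.

Let $X=\sum_{i,j}|i\rangle\langle j|\otimes W_{ij}$ with $\operatorname{Tr}_BX=0$. The third-moment formula gives

$$\mathrm{Var}_M(X)=v^2\frac{d+1}{d+2}\big(S(X)+X^\dagger X+R\big)-v^2X^\dagger X,\qquad R=\sum_{i,j,k}|k\rangle\langle i|\otimes W_{ij}^\dagger W_{kj}.$$

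For $\xi=\sum_i|i\rangle\xi_i$, the Cauchy–Schwarz inequality gives

$$\langle\xi,R\xi\rangle=\sum_{i,j,k}\langle W_{ij}\xi_k,W_{kj}\xi_i\rangle\le\langle\xi,S(X)\xi\rangle.$$

Thus $\mathrm{Var}_M\le2v^2\frac{d+1}{d+2}S$, while $\mathrm{Var}_{\mathcal D}\ge\frac{1-v}dS$.

**Corollary 2.** *If $2qd(d+1)v^2<(d+2)(1-v)$, then $C_{\mathsf{ID}}(\mathcal D_q)=q\,\chi_d(v)$, with a strong converse.*

The channel breaks entanglement only for $v\le1/(d+1)$. For $q=1$, the corollary covers $v<(\sqrt{13}-1)/6\approx0.434$ when $d=2$, and $v<(1-o(1))/\sqrt{2d}$ for large $d$. For a qubit with $v=0.4$, the ID capacity is about $0.119$ bits, whereas $C_E\approx0.294$ bits.

### 4.3 Noisy Erasure Broadcast Channel

Apply $\mathcal D$ to a qubit, and then the erasure broadcast channel of [11]. The latter delivers the qubit to Receiver 1 with probability $1-\lambda$ and to Receiver 2 otherwise, where $0<\lambda\le1/2$. If $3(1-\lambda)v^2<1-v$, then one noisy POVM dominates both marginals. Hence

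$$\mathsf C_{\mathsf{ID}}=[0,(1-\lambda)\chi_2(v)]\times[0,\lambda\chi_2(v)].$$

For $\lambda=1/2$, this covers $v<(\sqrt7-1)/3\approx0.549$.

## 5 Converse Proof

Let the noisy POVM $M$ dominate both marginals, with operators $\tau^{(k)}_y$ and $|\mathcal Y|\ge2$. Fix $\delta>0$, weights $\mu_1,\mu_2\ge0$, and real numbers $r_1,r_2$ with

$$\mu\cdot r>C_\mu:=\max_{R\in\mathscr R(\mathcal N)}\mu\cdot R .$$

Throughout, $n$ is large, and all estimates are uniform over states and sets.

### 5.1 Consequences of Domination

**Lemma 2.** *Let $M$ dominate $\mathcal L$.*

*(a) Let $\psi\ge0$ on $A^n$, $\nu(y)=\operatorname{Tr}M_y\psi$ and $\omega=\mathcal L^n(\psi)$. For a function $g$, the operator $a=\sum_yg(y)\nu(y)\tau_y$ satisfies*
$$|\operatorname{Tr}Xa|\le\|g\|_\nu(\operatorname{Tr}\omega X^\dagger X)^{1/2}\quad\text{for all }X.$$
*Hence $a=\omega^{1/2}K$ with $\|K\|_2\le\|g\|_\nu$.*

*(b) For every state on $A^nE$, we have $I(E;B^n)\le I(E;Y^n)$, where $Y^n$ is the outcome of $M^{\otimes n}$.*

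*Proof.* Inequality (2) extends to $n$ sites: apply it one site at a time, with the other sites in the ancilla. Part (a) follows by Cauchy–Schwarz and the Riesz representation theorem.

For (b), we use the representation [17]

$$D(\rho\|\sigma)=\int_0^\infty\sup_X\Big[2\operatorname{Re}\operatorname{Tr}X^\dagger(\rho-\sigma)-\operatorname{Tr}\sigma XX^\dagger-s\operatorname{Tr}\rho X^\dagger X\Big]\frac{ds}{(1+s)^2}.$$

Replace $X$ on $B^nE$ by $\sum_y|y\rangle\langle y|\otimes\hat X(y)$ on $Y^nE$. By (1), the linear term is unchanged. By (2), applied to $X$ and $X^\dagger$, neither quadratic term increases. So the measured states have the larger relative entropy. Apply this to the given state and the product of its marginals. ∎

### 5.2 Splitting the Input

Fix $C'$ with $C_\mu<C'<\mu\cdot r$. By the minimax theorem, there are positive definite states $\sigma_k$ with $\sum_k\mu_kD(\mathcal N_k(\phi)\|\sigma_k)\le C'$ for all states $\phi$.

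For a state $\psi$ on $A^n$, let $\psi_t$ be the state of site $t$ conditioned on the outcomes $Y^{t-1}$. The chain rule and Lemma 2(b) give

$$D(\mathcal N_k^n(\psi)\|\sigma_k^n)\le\sum_t\mathbb E\,D(\mathcal N_k(\psi_t)\|\sigma_k).$$

The ensemble is the same for both receivers, so

$$\sum_k\mu_kD(\mathcal N_k^n(\psi)\|\sigma_k^n)\le nC'. \tag{3}$$

Call a test $P$ on $B_k^n$ *$k$-admissible* if $\operatorname{Tr}P\sigma_k^n\le e^{-nr_k}$. Given $c>0$, call an operator $\psi\ge0$ *$k$-light* if $\operatorname{Tr}\psi\le1$ and $\operatorname{Tr}P\mathcal N_k^n(\psi)\le e^{-cn}$ for every $k$-admissible $P$.

**Lemma 3.** *For some $c>0$, every state $\phi$ on $A^n$ satisfies $\phi\le2(\psi_1+\psi_2)$, where $\psi_k$ is $k$-light.*

*Proof.* Let $P_k$ be $k$-admissible, and put $H_k=\mathcal N_k^{n*}(P_k)$. We first show that $\|H_1H_2\|\le e^{-\varepsilon n}$ for a small constant $\varepsilon$.

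Suppose not. Then some unit vector has the form $\psi=H_1H_2\psi'$ with $\|\psi'\|\le e^{\varepsilon n}$. Let $V$ be a Stinespring isometry of $\mathcal N$, and let $\Pi=(VV^\dagger)^{\otimes n}$. Then

$$V^{\otimes n}\psi=\Pi P_1\Pi P_2V^{\otimes n}\psi' .$$

Put $\xi=e^{-2\varepsilon n}$. By [18], the indicator of the origin in $\{0,1\}^n$ is approximated within $\xi$ by a $[0,1]$-valued polynomial of degree $w=O(\sqrt{n\ln(1/\xi)})=O(\sqrt\varepsilon\,n)$. Its Fourier expansion gives

$$\Big\|\Pi-\sum_{|S|\le w}c_SR_S\Big\|\le\xi,\qquad |c_S|\le1,\qquad R_S=\bigotimes_{t\in S}(2VV^\dagger-1).$$

Define $F_{k,S}=(\dim B_k)^{|S|}\,1_S\otimes\operatorname{Tr}_SP_k$. This operator is at least $P_k$. It commutes with all operators on the sites in $S$, and with the other receiver's test. Hence $W=R_SP_1R_{S'}P_2$ satisfies

$$WW^\dagger\le F_{1,S},\qquad WW^\dagger\le F_{2,S\cup S'}.$$

Let $b$ be the number of sets of at most $2w$ sites. Let $P_k'$ project onto the eigenvalues of $\sum_{|S|\le2w}F_{k,S}$ that are at least $\xi^2/b^4$. Then $\|(1-P'_k)W\|\le\xi/b^2$. Summing over $S$ and $S'$ gives

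$$\|(1-P'_k)V^{\otimes n}\psi\|\le3\xi e^{\varepsilon n}\to0.$$

If $s_k$ is the least eigenvalue of $\sigma_k$, then also

$$\operatorname{Tr}P_k'\sigma_k^n\le\xi^{-2}b^5(\dim B_k/s_k)^{2w}e^{-nr_k}\le e^{-n(r_k-f(\varepsilon))},$$

where $f(\varepsilon)\to0$ as $\varepsilon\to0$. By data processing, $D(\mathcal N_k^n(\psi)\|\sigma_k^n)\ge n(r_k-f(\varepsilon))-o(n)$ for both $k$. For small $\varepsilon$, this contradicts (3).

Now let $E$ project onto the eigenvalues of $H_1$ that are at least $e^{-\varepsilon n/2}$. Then $\|EH_2\|\le e^{-\varepsilon n/2}$. The pair $\psi_1=(1-E)\phi(1-E)$, $\psi_2=E\phi E$ satisfies

$$\phi\le2(\psi_1+\psi_2),\qquad \sum_k\operatorname{Tr}H_k\psi_k\le2e^{-\varepsilon n/2}.$$

The admissible test pairs form a compact convex set. So do the positive pairs with $\operatorname{Tr}\psi_k\le1$ and $\phi\le2(\psi_1+\psi_2)$. By the minimax theorem, one pair $(\psi_1,\psi_2)$ works for all tests. Take $c=\varepsilon/3$. ∎

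### 5.3 Expansion of Unlikely Sets

Let $T$ be the classical channel that independently replaces each letter, with probability $\vartheta$, by a uniform letter. It is symmetric, and acts on functions, measures and POVMs. Since $M$ is noisy, we can fix $\vartheta,\beta>0$ and POVMs

$$M^0,\qquad M^1=TM^0,\qquad M^2=TM^1=M,$$

whose elements are all at least $\beta$. For $\mathcal A\subseteq\mathcal Y^n$, put

$$\nu^l_\psi(y)=\operatorname{Tr}M^l_y\psi,\qquad \operatorname{cap}_l(\mathcal A)=\Big\|\sum_{y\in\mathcal A}M^l_y\Big\|.$$

Thus $\operatorname{cap}_l(\mathcal A)$ is the largest probability that any input gives to $\mathcal A$.

**Lemma 4.** *For every $\varepsilon>0$, there is $\varepsilon^*>0$ with the following property. If $l\in\{0,1\}$ and $\operatorname{cap}_l(\mathcal A)\le e^{-\varepsilon n}$, then for all $\psi\ge0$ and all $g$,*

$$\|1_{\mathcal A}Tg\|^2_{\nu_\psi^l}\le e^{-\varepsilon^*n}\|g\|^2_{\nu_\psi^{l+1}}.$$

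*Proof.* On one site, let $V=\sum_y|y\rangle\otimes(M^l_y)^{1/2}$ and $Q=1-VV^\dagger$. Functions act by multiplication on the first factor. Let $g$ be operator-valued, and let $g_0$ be $g$ minus its uniform mean. Since $QV=0$,

$$V^\dagger(Tg)^\dagger Q(Tg)V\le1\otimes\sum_yg_0(y)^\dagger g_0(y).$$

Direct expansion gives

$$T(g^\dagger g)-(Tg)^\dagger(Tg)\ge\alpha\sum_yg_0(y)^\dagger g_0(y),\qquad \alpha=\vartheta/|\mathcal Y|.$$

Therefore

$$V^\dagger(Tg)^\dagger(1+\alpha Q)(Tg)V\le\sum_yM_y^{l+1}\otimes g(y)^\dagger g(y).$$

Since $g$ may be operator-valued, this inequality can be applied one site at a time. Let $|\psi\rangle$ purify $\psi$, put $u=(Tg)V^{\otimes n}|\psi\rangle$, and let $Q_S=Q^{\otimes S}\otimes(1-Q)^{\otimes S^c}$. We obtain

$$\sum_S(1+\alpha)^{|S|}\|Q_Su\|^2\le\|g\|^2_{\nu_\psi^{l+1}}.$$

Also,

$$\|1_{\mathcal A}Q_S\|^2\le\|1_{\mathcal A}(1_S\otimes V^{\otimes S^c})\|^2\le\beta^{-|S|}\operatorname{cap}_l(\mathcal A),$$

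because the middle term is the largest capacity of a section of $\mathcal A$ with $y_S$ fixed. If $b$ counts the sets of size at most $w$, then

$$\|1_{\mathcal A}u\|\le\big(b\,\beta^{-w/2}e^{-\varepsilon n/2}+(1+\alpha)^{-w/2}\big)\|g\|_{\nu_\psi^{l+1}}.$$

The left side equals $\|1_{\mathcal A}Tg\|_{\nu^l_\psi}$. Take $w$ to be a small multiple of $n$. ∎

### 5.4 Good Sets

Let $J=\lceil\ln|\mathcal Y|/\delta\rceil$ and $\varepsilon_{J+1}=\min(c,\delta)/5$. For $j=J,\dots,1$, put $h_j=\lceil\ln|\mathcal Y|/\varepsilon_{j+1}^*\rceil$, and choose $0<\varepsilon_j<\varepsilon_{j+1}$ with $12h_j\varepsilon_j\le\delta$.

Let $\mathcal P\subseteq\mathcal Y^n$ be nonempty, with uniform distribution $u$. We call $\mathcal P$ *good of type $k$* if the following hold for some $j\le J$ and some $k$-light $\psi$, with $\Delta=e^{2\varepsilon_jn}$:

- **(G1)** $u\le\Delta\nu^1_\psi$.
- **(G2)** $\operatorname{cap}_1(\mathcal B)\le e^{-\varepsilon_{j+1}n}$ whenever $\mathcal B\subseteq\mathcal P$ and $|\mathcal B|<e^{-\delta n}|\mathcal P|$.

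We fix one triple $(k,j,\psi)$ for each good set. If $r_k\le0$, then the identity is $k$-admissible, so (G1) fails and there are no good sets of type $k$.

For a signed measure $m$, define

$$\Gamma_k(m)=\sum_z(Tm)(z)\,\tau_z^{(k)}.$$

In particular, $\Gamma_k(\nu^1_\rho)=\mathcal N_k^n(\rho)$.

**Lemma 5.**

*(a) Every set $\mathcal R$ with $\operatorname{cap}_1(\mathcal R)\ge e^{-\varepsilon_1n}$ contains a good set.*

*(b) Each good set of type $k$ has a list of at most $\exp e^{3\delta n}$ operators $a$, each with $\|(\sigma_k^n)^{-1/2}a\|_2^2\le e^{n(r_k+\delta)}$, with the following property. For every probability distribution $m\le\Delta u$, the operator $\Gamma_k(m)$ is within $o(1)$ in trace norm of a listed operator.*

*Proof.* (a) Let $s_j$ be the least size of a subset of $\mathcal R$ with capacity at least $e^{-\varepsilon_jn}$. Then $|\mathcal Y|^n\ge s_1\ge\dots\ge s_{J+1}\ge1$. Hence $s_{j+1}\ge e^{-\delta n}s_j$ for some $j\le J$.

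Take a subset attaining $s_j$. By Lemma 3, some light $\psi$ gives it mass at least $e^{-\varepsilon_jn}/4$. The function $\nu^1_\psi$ has $O(n)$ dyadic level sets. Let $\mathcal P$ be the heaviest intersection of one of them with this subset. Then (G1) holds. Property (G2) holds because $e^{-\delta n}|\mathcal P|\le s_{j+1}$.

(b) Define $\mathsf T:L^2(u)\to L^2(\nu_\psi^2)$ by $\mathsf Tf=T(fu)/\nu^2_\psi$, and let $G=\mathsf T^\dagger\mathsf T/\Delta$. The matrix $G$ is symmetric, with nonnegative entries. By (G1), its row sums are at most one.

Let $|\cdot|$ denote the Euclidean norm. Suppose $f$ is supported on a set as in (G2). The adjoint form of Lemma 4, together with (G1), gives $|Gf|\le e^{-\varepsilon_{j+1}^*n/2}|f|$.

Take $p\ge0$ with $\sum_yp(y)\le1$. Splitting its entries at the value $e^{\delta n}/|\mathcal P|$ gives

$$|Gp|\le e^{-\varepsilon^*_{j+1}n/2}|p|+(e^{\delta n}/|\mathcal P|)^{1/2}.$$

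Iterating $h_j$ times from each point mass yields $\operatorname{Tr}G^{2h_j}\le9e^{\delta n}$. So the eigenvectors with eigenvalue at least $\Delta^{-3}$ span a space of dimension at most $9\Delta^{6h_j}e^{\delta n}\le9e^{2\delta n}$. In this subspace of $L^2(u)$, take a $\Delta^{-1}$-net of the ball of radius $\sqrt\Delta$. It has at most $\exp e^{3\delta n}$ points.

If $m=fu$, then $\|f\|_u^2\le\Delta$. Hence some net point $\hat f$ satisfies

$$\|\mathsf T(f-\hat f)\|\le2\Delta^{-1/2},\qquad \|\mathsf T\hat f\|\le\Delta.$$

By Lemma 2(a), $\|\Gamma_k(m)-\Gamma_k(\hat fu)\|_1=o(1)$. Moreover, $\Gamma_k(\hat fu)=\omega^{1/2}K$, with $\omega=\mathcal N_k^n(\psi)$ and $\|K\|_2\le\Delta$.

Let $Z=(\omega-e^{nr_k}\sigma_k^n)_+$. Its support projector is $k$-admissible, so $\operatorname{Tr}Z\le e^{-cn}$. Put $\Omega=e^{nr_k}\sigma_k^n+Z\ge\omega$, and list the operator

$$a=e^{nr_k}\sigma_k^n\,\Omega^{-1}\omega^{1/2}K.$$

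Then $\|(\sigma_k^n)^{-1/2}a\|_2\le e^{nr_k/2}\Delta$. The remainder $Z\Omega^{-1}\omega^{1/2}K$ has trace norm at most $\Delta e^{-cn/2}=o(1)$. ∎

### 5.5 Few Good Sets Suffice

The following classical lemma is proved in the appendix.

**Lemma 6.** *For every $\eta>0$, there is a family $\mathscr K$ of distributions on $\mathcal Y^n$, with $\ln|\mathscr K|\le n^{O(1)}$, such that the following holds. For every distribution $\nu$ and every set $\mathcal B$ with $\nu(\mathcal B)\ge n^{-3}$, some distribution $\kappa$ on $\mathcal B$ satisfies*

$$D(\kappa\|\nu)-D(T\kappa\|T\nu)\le\eta n,$$

*and $T\kappa$ can be coupled to a member of $\mathscr K$ at mean Hamming distance at most $\eta n$.*

**Lemma 7.** *There is a family $\mathscr P$ of good sets, with $\ln|\mathscr P|\le n^{O(1)}$, such that the following holds. If $\nu^1_\rho(\mathcal A)\ge n^{-2}$ for a state $\rho$, then $|\mathcal A\cap\mathcal P|\ge e^{-\varepsilon_1n}|\mathcal P|$ for some $\mathcal P\in\mathscr P$.*

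*Proof.* Let $\varepsilon^*$ correspond to $\varepsilon_1/2$ in Lemma 4. Take $\eta$ small in terms of $\varepsilon_1$, $\varepsilon^*$ and $\beta$. Let $b$ be the size of a Hamming ball of radius $2\sqrt\eta\,n$.

*The family.* For $\hat\kappa\in\mathscr K$, let $b\tilde\kappa(y)$ be the $\hat\kappa$-mass of the ball around $y$. Then $\tilde\kappa$ is a probability distribution. Split $\{\tilde\kappa\ge|\mathcal Y|^{-3n}\}$ into $O(n)$ dyadic level sets. From each, remove good sets until the remainder has capacity below $e^{-\varepsilon_1n}$, as Lemma 5(a) permits. Let $\mathcal R(\hat\kappa)$ be the union of these remainders. Let $\mathscr P$ consist of all removed sets, over all $\hat\kappa$.

*A coupling.* Given $\rho$ and $\mathcal A$, put $\mathcal B=\{x:T(\mathcal A|x)\ge n^{-2}/2\}$. Then $\nu^0_\rho(\mathcal B)\ge n^{-2}/2$, so Lemma 6 gives $\kappa$ and $\hat\kappa$.

Draw $X\sim\kappa$ and $Y\sim T(\cdot|X)$, and couple $Y$ to $\hat Y\sim\hat\kappa$. Let $Y'$ be a point of $\mathcal A$ nearest to $Y$. Let $\mathcal E$ be the event that both $Y'$ and $\hat Y$ are within distance $\sqrt\eta\,n$ of $Y$. Given $X$, the letters of $Y$ are independent. The bounded-differences and Markov inequalities therefore give $\Pr(\mathcal E)\ge0.9$. Moreover,

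$$\Pr(\mathcal E,\ Y'=y)\le b\,\tilde\kappa(y). \tag{4}$$

*The remainder is avoided.* Let $\mathcal R^+$ be the $\sqrt\eta\,n$-neighbourhood of $\mathcal R(\hat\kappa)$, and let $\mathcal F=\{x:T(\mathcal R^+|x)\ge1/4\}$. Then

$$\operatorname{cap}_0(\mathcal F)\le4\operatorname{cap}_1(\mathcal R^+)\le O(n)\,b\,\beta^{-\sqrt\eta\,n}e^{-\varepsilon_1n}\le e^{-\varepsilon_1n/2}.$$

Put $f_0=\kappa/\nu_\rho^0$ and $f_1=T\kappa/\nu^1_\rho$. For dyadic $\ell$, define

$$\mathcal F_\ell=\mathcal F\cap\{\ell<f_0\le2\ell\},\qquad \mathcal C_\ell=\{f_1\ge\ell e^{-\varepsilon^*n/2}\}.$$

Since $\nu^1_\rho(\mathcal C_\ell)\le e^{\varepsilon^*n/2}/\ell$, Lemma 4 gives

$$\Pr(X\in\mathcal F_\ell,\ Y\in\mathcal C_\ell)\le\|f_01_{\mathcal F_\ell}\|_{\nu^0_\rho}\|1_{\mathcal F}T1_{\mathcal C_\ell}\|_{\nu^0_\rho}\le\sqrt2\,e^{-\varepsilon^*n/4}.$$

Only $O(n)$ levels matter, because $f_0\le\beta^{-n}$ and $\Pr(f_0(X)\le1/n)\le1/n$. So $\ln(f_0(X)/f_1(Y))\ge\varepsilon^*n/2$ with probability at least $\kappa(\mathcal F)-o(1)$.

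This logarithm has mean at most $\eta n$, by Lemma 6. Its negative part has mean at most $\mathbb E[f_1(Y)/f_0(X)]\le1$. Therefore $\kappa(\mathcal F)\le2\eta/\varepsilon^*+o(1)\le1/4$, and so $\Pr(Y\in\mathcal R^+)\le1/2$.

*Conclusion.* By (4), points with $\tilde\kappa<|\mathcal Y|^{-3n}$ contribute probability $o(1)$. So with probability at least $0.3$, the event $\mathcal E$ holds and $Y'$ lies in a set removed for $\hat\kappa$. Summing (4) over these disjoint sets gives

$$\sum_{\mathcal P}\tilde\kappa(\mathcal A\cap\mathcal P)\ge0.3/b.$$

On each of them, $\tilde\kappa$ varies by a factor of at most two. Hence one has $|\mathcal A\cap\mathcal P|/|\mathcal P|\ge0.15/b\ge e^{-\varepsilon_1n}$. ∎

### 5.6 Rate Bounds

Given a state $\rho$, split $\mathcal Y^n$ into the $O(n)$ dyadic level sets of $\nu^1_\rho$. While the remaining part $\mathcal A$ of a level set has mass at least $n^{-2}$, remove the piece $\mathcal A\cap\mathcal P$ provided by Lemma 7. Grouping the pieces by type gives

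$$\nu_\rho^1=m_0+m_1+m_2, \tag{5}$$

where the leftover $m_0$ has mass $O(1/n)$.

On each piece, the normalized restriction of $\nu^1_\rho$ is at most $2e^{\varepsilon_1n}u\le\Delta u$. So Lemma 5(b) applies. Hence $\Gamma_k(m_k)$ is within $o(1)$ of the convex hull of zero and the operators listed for the type-$k$ sets in $\mathscr P$.

We now use Maurey's sampling argument [19]. The Hilbert norm $\|(\sigma_k^n)^{-1/2}a\|_2$ dominates $\|a\|_1$. By independent sampling, every point of this convex hull is within $e^{-\delta n/2}$ of an average of $\lceil e^{n(r_k+2\delta)}\rceil$ generators. For $r_k>0$, these averages form a set $\mathscr G_k$ with

$$\ln|\mathscr G_k|\le e^{n(r_k+6\delta)}. \tag{6}$$

Every convex combination of operators $\Gamma_k(m_k)$, arising from any input states, is within $o(1)$ of $\mathscr G_k$.

**Proof of Theorem 2, part 2.** Let $\mathcal N_1=\mathcal L$ and let $B_2$ be trivial. Take $\mu=(1,0)$ and $r=(\chi(\mathcal L)+\delta,0)$. Then $m_2=0$. Since $Tm_0\le\nu_\rho^2$, Lemma 2(a) gives $\|\Gamma_1(m_0)\|_1=O(n^{-1/2})$. So every output of $\mathcal L^n$ is within $o(1)$ of $\mathscr G_1$.

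The outputs of distinct codewords are at least $2(1-\lambda_1-\lambda_2)$ apart in trace norm. Hence a code has at most $|\mathscr G_1|$ messages. Let $\delta\to0$ and apply Theorem 1. ∎

**Proof of Theorem 2, part 1.** Suppose that $(R_1,R_2)\notin\mathscr R(\mathcal N)$ is achievable. By convexity, $\mu\cdot R>C_\mu$ for some $\mu\ge0$. Choose $\delta$ such that $r_k=R_k-7\delta$ still satisfy $\mu\cdot r>C_\mu$.

Apply (5) to every codeword. For one type, say $k=1$, the mean mass of $m_k$ is at least $0.45$. In particular, $r_1>0$.

Let $m^i$ be the average of $m_1$ over the codewords with $i_1=i$. At least $N_1/20$ of the measures $m^i$ have mass at least $0.4$. By (6), this number exceeds $|\mathscr G_1|$. So two of them, with $i\ne i'$, satisfy

$$\|\Gamma_1(m^i)-\Gamma_1(m^{i'})\|_1=o(1).$$

The measure $Tm^i$ is at most the outcome distribution of $\rho_i^{(1)}$ under $M^{\otimes n}$, and likewise for $i'$. By Lemma 2(a),

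$$|\operatorname{Tr}(1-D_i^{(1)})\Gamma_1(m^i)|\le\sqrt{\lambda_1},\qquad|\operatorname{Tr}D_i^{(1)}\Gamma_1(m^{i'})|\le\sqrt{\lambda_2}.$$

Since $\operatorname{Tr}\Gamma_1(m^i)\ge0.4$, we obtain $0.4\le\sqrt{\lambda_1}+\sqrt{\lambda_2}+o(1)$. This is false for small errors. Theorem 1 gives the reverse inclusion. ∎

## 6 Summary and Outlook

When a common noisy measurement dominates both receivers, the inner bound of [11] is the ID capacity region. Entangled codewords and incompatible tests then give no gain over that bound, even when the marginals preserve entanglement.

The proof relies on the noise. It does not determine the region of the noiseless erasure broadcast channel, or of the pure-loss channel with unrestricted inputs. For the qubit depolarizing channel, the range between $v=(\sqrt{13}-1)/6$ and the low-noise regime also remains open. A version of Lemma 6 that acts directly on quantum outputs would be a natural next step.

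## Appendix: Proof of Lemma 6

Identify letters with the unit vectors of $\mathbb R^{|\mathcal Y|}$. Put $d=n|\mathcal Y|$ and $Q=\nu(\cdot|\mathcal B)$. We choose a small $a>0$, and then a much smaller $t\le a/2$. Constants $C_a$ depend only on $a$ and $|\mathcal Y|$.

### A.1 Gaussian Smoothing

For $s\in[a,2a]$, let $W_x$ be the density of $Y+\sqrt s\,G$, where $Y\sim T(\cdot|x)$ and $G$ is standard Gaussian. For a distribution $\kappa$, write $\kappa W=\sum_x\kappa(x)W_x$.

The function $-\ln\kappa W$ has Hessian at most $1/s$. Its gradient is $(y-m(y))/s$, where $m(y)$ is a posterior mean of $Y$, so $|m(y)|\le\sqrt n$. Hence the logarithm of a ratio of two such densities is $(2\sqrt n/a)$-Lipschitz.

Let $\Phi=-\ln QW$ and $\Phi_x=-\ln W_x$. Since $W_x$ is a product measure, $\nabla\Phi_x$ is $C_a$-Lipschitz.

A Gaussian convolution of a measure on the unit ball satisfies a logarithmic Sobolev inequality, with a constant depending only on the variance and the dimension [20]. Such inequalities tensorize, and they imply transport inequalities [21]. Thus, with $\mathcal W_2$ the Wasserstein distance,

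$$D(P\|W_x)\le C_a\,\mathbb E_P\Big|\nabla\ln\frac P{W_x}\Big|^2,\qquad\mathcal W_2^2(P,W_x)\le C_aD(P\|W_x). \tag{7}$$

### A.2 A Potential With Lipschitz Gradient

Define

$$\Psi(y)=\max_z\Big[\Phi(z)-\frac{|z-y|^2}{2t}\Big].$$

The objective is strongly concave. Let $z=z(y)$ be its maximizer, and put $H=\nabla^2\Phi(z)$. Then

$$\nabla\Psi(y)=\nabla\Phi(z)=\frac{z-y}t,\qquad Dz=(1-tH)^{-1},\qquad\nabla^2\Psi=H(1-tH)^{-1}.$$

So $-1/t\le\nabla^2\Psi\le2/a$, and $\Phi\le\Psi\le\Phi+t|\nabla\Phi|^2$.

Let $Z=\int e^{-\Psi}$ and $\pi=e^{-\Psi}/Z$. Since $\mathbb E_{QW}|\nabla\Phi|^2\le d/a$, Jensen's inequality gives

$$-td/a\le\ln Z\le0,\qquad D(\pi\|QW)\le td/a. \tag{8}$$

Integration by parts gives $\mathbb E_\pi|\nabla\Psi|^2=\mathbb E_\pi\operatorname{Tr}\nabla^2\Psi\le2d/a$. Consequently,

$$\mathbb E_\pi|z-y|^2\le C_at^2n,\qquad \mathbb E_\pi|y|^2\le C_an.$$

By the heat equation and the envelope theorem, $\partial_s\Psi=\frac12(\operatorname{Tr}H-|\nabla\Psi|^2)$. Therefore

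$$\frac{d}{ds}\ln Z=\frac12\mathbb E_\pi\operatorname{Tr}(\nabla^2\Psi-H)=\frac12\mathbb E_\pi\operatorname{Tr}\frac{tH^2}{1-tH}.$$

The Gaussian tails justify these operations. By (8) and the mean value theorem, we can fix $s\in[a,2a]$ with

$$\mathbb E_\pi\operatorname{Tr}\frac{tH^2}{1-tH}\le C_atn. \tag{9}$$

### A.3 The Diffusion

Run $d\xi_u=-\nabla\Psi(\xi_u)\,du+\sqrt2\,dB_u$ with $\xi_0\sim\pi$, and let $p_u$ be its transition density.

Shift a path started at $y$ by $(1-u)(y'-y)$, for $0\le u\le1$. Girsanov's theorem gives

$$D\big(p_1(y,\cdot)\|p_1(y',\cdot)\big)\le(1+1/t)^2|y-y'|^2/4.$$

Hence $I(\xi_0;\xi_1)\le C_an/t^2$. The quantity $I(\xi_0;\xi_u)$ decreases at the rate on the left of (10) below. So for some $1\le u\le U:=1+C_a/t^3$,

$$\mathbb E\,|\nabla\ln p_u(\xi_0,\xi_u)+\nabla\Psi(\xi_u)|^2\le tn, \tag{10}$$

where the gradient acts on the second argument. Write $P=p_u(\xi_0,\cdot)$.

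### A.4 The Distribution $\kappa$

Let $q(x|z)=Q(x)e^{\Phi(z)-\Phi_x(z)}$ be the posterior, and draw $X\sim q(\cdot|z(\xi_u))$. Let $\kappa$ be the law of $X$ given $\xi_0$. It is supported on $\mathcal B$.

Given $\xi_0$ and $X=x$, the density of $\xi_u$ is proportional to $P(y)q(x|z(y))$. The gradient of its log-ratio to $W_x$ is

$$\big[\nabla\ln P+\nabla\Psi\big](y)+(Dz-1)\big[\nabla\Phi-\nabla\Phi_x\big](z)+\big[\nabla\Phi_x(y)-\nabla\Phi_x(z)\big].$$

The first term is controlled by (10). The third has mean square at most $C_at^2n$.

For the second, condition on $y$. The vector $[\nabla\Phi-\nabla\Phi_X](z)$ is centred, with covariance $\mathbb E\,\nabla^2\Phi_X(z)-H\le1/s-H$. Its contribution is therefore at most

$$\operatorname{Tr}\frac{t^2H^2(1/s-H)}{(1-tH)^2}\le\operatorname{Tr}\frac{tH^2}{1-tH},$$

which is controlled by (9).

By (7) and convexity,

$$\mathbb E\,D(P\|\kappa W)\le C_atn,\qquad\mathbb E\,\mathcal W_2^2(P,\kappa W)\le C_atn. \tag{11}$$

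Compare the conditional law of $(X,\xi_u)$ given $\xi_0$ with $Q(x)W_x(y)$. This gives

$$\begin{aligned}\mathbb E\,D(\kappa\|Q)&\le\mathbb E\,D(P\|QW)+\mathbb E\ln\frac{q(X|z(\xi_u))}{q(X|\xi_u)}\\&\le I(\xi_0;\xi_u)+C_atn\\&\le\mathbb E\,D(P\|\nu W)+C_atn\\&\le\mathbb E\,D(\kappa W\|\nu W)+C_a\sqrt t\,n.\end{aligned}$$

The second line uses (8) and the Lipschitz bound on $\ln q(x|\cdot)$. The last uses (11) and the Lipschitz bound on $\ln(\kappa W/\nu W)$.

By data processing, $D(\kappa W\|\nu W)\le D(T\kappa\|T\nu)$. Also $D(\kappa\|\nu)\le D(\kappa\|Q)+3\ln n$. Thus

$$\mathbb E\big[D(\kappa\|\nu)-D(T\kappa\|T\nu)\big]\le C_a\sqrt t\,n+3\ln n. \tag{12}$$

### A.5 The Family $\mathscr K$

Approximate $\xi_u$ by the Euler scheme with $K$ steps. The drift is $(1/t)$-Lipschitz, and $\mathbb E_\pi|\nabla\Psi|^2\le C_an$. By Gronwall's inequality, the mean-square error is at most $an$ for some $K$ depending only on $a$, $t$ and $|\mathcal Y|$.

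Given $\xi_0$, the Euler output is $F(G)$, where $G$ is standard Gaussian in $\mathbb R^{Kd}$. The map $F:\mathbb R^{Kd}\to\mathbb R^d$ has Lipschitz constant at most $\Lambda=\sqrt{2U}e^{U/t}$. Its Hermite components $F_j$ satisfy

$$\sum_jj\,\mathbb E|F_j|^2=\mathbb E\|DF\|_2^2\le d\Lambda^2.$$

Truncating at the constant degree $\lceil|\mathcal Y|\Lambda^2/a\rceil$ therefore adds mean-square error at most $an$. Call the truncated map $\tilde F$. Together with (11), this gives

$$\mathbb E\,\mathcal W_2^2\big(\operatorname{law}\tilde F(G),\,T\kappa\big)\le\big(O(a|\mathcal Y|)+C_at\big)n. \tag{13}$$

Choose $a$, and then $t$, small enough. The random variables in (12) and (13) are nonnegative. By Markov's inequality, some value of $\xi_0$ makes the first at most $\eta n$ and the second at most $\eta n/8$. We may assume $\eta\le1$, so that $\tilde F$ has $L^2$ norm at most $2\sqrt n$.

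Polynomial maps of this degree form a space of dimension $n^{O(1)}$, which does not depend on $\nu$ or $\mathcal B$. Take a $\sqrt{\eta n/8}$-net of its ball of radius $2\sqrt n$. For each net point, round every block of its output to the nearest letter. Let $\mathscr K$ consist of the resulting laws, so that $\ln|\mathscr K|\le n^{O(1)}$.

Some net point has an output law within squared Wasserstein distance $\eta n/2$ of $T\kappa$. A wrongly rounded block contributes squared distance at least $1/2$. So the corresponding member of $\mathscr K$ is at mean Hamming distance at most $\eta n$ from $T\kappa$. ∎
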